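# A Short Proof of Recoverability for Spectrum Cartography With an Untrained Deep Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Spectrum cartography* (SC) reconstructs a spatio-spectral radio map from a few sensors. Timilsina, Shrestha, Cheng, and Fu gave an error bound for SC with a domain-factored *untrained neural network* (UNN). Their proof combines covering numbers of deep networks with uniform concentration. We derive the bound from the diameter of the solution set and the triangle inequality. The resulting statement is deterministic and has no covering term. Its constant, like the original one, involves the norm bound on the spatial factors. We also give a separate sampling bound without this factor. It improves the rate from $N^{-1/4}$ to $N^{-1/2}$ for $N$ sensors but multiplies the model error by a constant. An example shows that such a multiplier is necessary.

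## I. Introduction

This letter concerns the recoverability guarantee for *spectrum cartography* (SC) in [1, Proposition 1]. A radio map cannot be determined from sparse measurements without a structural prior. Guarantees are available for low-rank tensor priors [2], learned generative priors [3], [4], and diffusion priors [5]. The work [1] uses an *untrained neural network* (UNN) [6], [7], which needs no training data.

However, the proof in [1] passes through several substantial results. It covers the network class using the spectrally normalized bound of Bartlett, Foster, and Telgarsky [8]. It then covers the latent codes and spectra, and inserts the combined cover into the proof of [3, Theorem 2]. That proof uses concentration for sampling without replacement and a union bound, as in the matrix completion analysis of Wang and Xu [9]. We are not aware of an earlier, shorter proof.

**Contributions.** We prove [1, Proposition 1] using only elementary norm inequalities. The entire proof is in Sec. III-B. The boundedness of factored solution sets is well known: it serves to bound single entries or fibers in [3], [4, Fact 1], and [5, Fact 1]. Our observation is that the same bound controls the Frobenius norm of the whole tensor, and that this already implies the result.

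The proof also shows that the guarantee, with its original constants, does not distinguish an optimal solution from any other feasible one. We therefore add a bound that does use the measurements. This addition is independent of the main proof.

## II. Problem Statement and Background

Consider $R$ emitters, $K$ frequency bins, and an $I\times J$ grid with $n=IJ$ cells. The ground-truth radio map is a fixed nonnegative tensor $X^\natural\in\mathbb R^{I\times J\times K}$. For a cell $p$, the vector $X(p,:)\in\mathbb R^K$ is called a *fiber* of $X$. Sensors occupy a set $\Omega$ of $N$ distinct cells, so $1\le N\le n$. The sensor at $p$ reports $h(X^\natural(p,:))$, where $h(x)=\log(x+a_0)$ acts entrywise and $a_0>0$.

In [1], the *spatial loss field* (SLF) of each emitter is the output of a shared decoder. Starting from a latent code $Z^0=z\in\mathbb R^{D_0^2}$, the decoder computes

$$
Z^{i+1}=\mathrm{Cn}\big(\mathrm{ReLU}(U^iZ^i\Theta^i)\big)\quad(0\le i<L),\qquad
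\mathcal G_\theta(z)=\mathrm{mat}\big(\mathrm{Sigmoid}(Z^L\Theta^L)\big).
\tag{1}
$$

Here $U^i$ is a fixed upsampling matrix, $\mathrm{Cn}$ is channel normalization, and $\mathrm{mat}$ reshapes a vector into an $I\times J$ matrix. The solution set $\mathcal X^{\rm UNN}$ consists of the tensors

$$
X=\sum_{r=1}^R S_r\circ c_r,\qquad S_r=\mathcal G_\theta(z_r),\quad \|S_r\|_{\rm F}\le\gamma,\quad c_r\ge0,\quad \|c_r\|_2\le\kappa,
\tag{2}
$$

where $\circ$ is the outer product, $\|z_r\|_2\le a$, and each $\Theta^i$ has spectral norm at most $s$ and $(2,1)$-norm at most $b$. (In [1], the letter $a$ also denotes the offset $a_0$.)

The recovery criterion is

$$
\underset{\theta,\ \{z_r\},\ \{c_r\ge0\}}{\text{minimize}}\quad
\sum_{p\in\Omega}\big\|h(X(p,:))-h(X^\natural(p,:))\big\|_2^2,
\qquad X=\sum_{r=1}^R\mathcal G_\theta(z_r)\circ c_r .
\tag{3}
$$

Define the recovery error and the model error by

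$$
\mathrm{err}(X)=\frac{\|X-X^\natural\|_{\rm F}}{\sqrt{nK}},\qquad
\nu=\inf_{X\in\mathcal X^{\rm UNN}}\|X-X^\natural\|_\infty .
$$

Let $\mathsf N(\epsilon)$ be the smallest size of an $\epsilon$-net of $\mathcal X^{\rm UNN}$ in the Frobenius norm. The result to be proved is the following.

**Theorem** ([1, Proposition 1]). *Let $\Omega$ be drawn uniformly without replacement, and let $X^\star\in\mathcal X^{\rm UNN}$ be given by any optimal solution of (3). With probability at least $1-\delta$,*

$$
\mathrm{err}(X^\star)\le
\mathsf O\!\left(\frac{R}{\sqrt N}+\frac{(\log\mathsf N(\epsilon))^{1/4}}{\sqrt K\,N^{1/4}}\right)+\nu .
\tag{4}
$$

## III. Proposed Approach

### A. Preliminaries on the Hidden Constant

The constant in (4) is not displayed in [1]. It is inherited from [3], whose sampling term [3, Eq. (13)] reads as follows in our notation and without noise:

$$
\frac{2cR}{\sqrt N}+\left(\frac{\xi^2\omega}{2}\log\frac{2\mathsf N(cR)}{\delta}\right)^{1/4},
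\tag{5}
$$

where $c>0$ and

$$
\omega=\frac{n-N+1}{nN},\qquad
\xi=\frac{\big(\sqrt K\|X^\natural\|_\infty+R\gamma\kappa\big)^2}{K}.
$$

Thus $\mathsf O(\cdot)$ in (4) absorbs the product $\gamma\kappa$ of the factor norm bounds. We prove (4) with the constant $\sqrt2\,\gamma\kappa$, and then compare our bound with (5) with no constants hidden.

### B. Recoverability From the Diameter

We measure the size of $\mathcal X^{\rm UNN}$ by its diameter.

**Lemma 1.** *All $X,X'\in\mathcal X^{\rm UNN}$ satisfy $\|X-X'\|_{\rm F}\le\sqrt2\,R\gamma\kappa$.*

*Proof.* By (2), $\|X\|_{\rm F}\le\sum_r\|S_r\|_{\rm F}\|c_r\|_2\le R\gamma\kappa$, and likewise for $X'$. Both tensors are nonnegative, so

$$
\|X-X'\|_{\rm F}^2\le\|X\|_{\rm F}^2+\|X'\|_{\rm F}^2\le2(R\gamma\kappa)^2.\qquad\blacksquare
$$

**Proposition 1.** *Every $X\in\mathcal X^{\rm UNN}$ satisfies*

$$
\mathrm{err}(X)\le\frac{\sqrt2\,R\gamma\kappa}{\sqrt{nK}}+\nu
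\le\sqrt2\,\gamma\kappa\,\frac{R}{\sqrt N}+\nu .
\tag{6}
$$

*In particular, (4) holds for every $\Omega$ and every $\epsilon>0$, with hidden constant $\sqrt2\,\gamma\kappa$.*

*Proof.* For any $X'\in\mathcal X^{\rm UNN}$, Lemma 1 gives

$$
\|X-X^\natural\|_{\rm F}
\le\|X-X'\|_{\rm F}+\|X'-X^\natural\|_{\rm F}
\le\sqrt2\,R\gamma\kappa+\sqrt{nK}\,\|X'-X^\natural\|_\infty .
$$

Divide by $\sqrt{nK}$, take the infimum over $X'$, and use $N\le n\le nK$. This proves (6). The covering term in (4) is nonnegative, so taking $X=X^\star$ proves the Theorem. $\blacksquare$

### C. Comparison With the Original Constants

Nothing is lost inside $\mathsf O(\cdot)$. We have $\sqrt\xi\ge R\gamma\kappa/\sqrt K$, $\omega\ge(n-N+1)/n^2$, and $\log(2\mathsf N(cR)/\delta)\ge\log2$. Hence the second term of (5) alone is at least

$$
\left(\frac{(n-N+1)\log2}{8}\right)^{1/4}\cdot\frac{\sqrt2\,R\gamma\kappa}{\sqrt{nK}} .
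$$

The first factor always exceeds $1/2$, and it exceeds $1$ when $N\le n-11$. The term $\sqrt2R\gamma\kappa/\sqrt{nK}$ in (6) is therefore never more than twice (5). It is strictly smaller than (5) whenever at least eleven cells are unobserved.

The covering estimate [1, Lemma 1] is neither used nor reproved here. Since (4) holds with $\mathsf N(\epsilon)$ itself, it also holds with any upper bound in its place.

### D. A Bound Without the Factor $\gamma$

An SLF with entries of order one has Frobenius norm of order $\sqrt n$. In that regime, neither (5) nor (6) becomes small as the grid and the sample grow. It is then natural to ask for a constant that does not involve $\gamma$.

Let $B>0$ bound the Euclidean norm of every fiber of $X^\natural$ and of every tensor in $\mathcal X^{\rm UNN}$. Sigmoid outputs lie in $[0,1]$, so one may take

$$
B=\max\Big\{R\kappa,\ \max_p\|X^\natural(p,:)\|_2\Big\}.
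$$

For a tensor $A$, define the seminorms

$$
\|A\|_{\rm all}=\Big(\frac1n\sum_p\|A(p,:)\|_2^2\Big)^{1/2},\qquad
\|A\|_\Omega=\Big(\frac1N\sum_{p\in\Omega}\|A(p,:)\|_2^2\Big)^{1/2}.
$$

The fourth root in [3], [9] comes from comparing the squares of these quantities and then taking a square root. We compare the quantities directly.

**Lemma 2.** *Let $A$ be a fixed tensor whose fibers have norm at most $\beta>0$, and let $\Omega$ be drawn uniformly without replacement. For every $t>0$,*

$$
\Pr\big(\|A\|_{\rm all}>\|A\|_\Omega+\beta t\big)\le e^{-Nt^2}.
$$

This type of inequality is classical. The binomial case is due to Okamoto [10], and the transfer of exponential moment bounds to sampling without replacement is due to Hoeffding [11]. Appendix A gives a direct proof. The lemma yields the following bound.

**Proposition 2.** *Under the assumptions of the Theorem, fix $\epsilon>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$,*

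$$
\mathrm{err}(X^\star)\le
\frac{2\epsilon+B\sqrt{2\log(\mathsf N(\epsilon)/\delta)}}{\sqrt{NK}}
+\Big(1+\frac B{a_0}\Big)\nu .
\tag{7}
$$

*On the same event,*

$$
\mathrm{err}(X^\star)\le
\frac{2\epsilon+B\sqrt{2\log(1/\delta)}}{\sqrt{NK}}
+\sqrt2\,B\,\frac{(\log\mathsf N(\epsilon))^{1/4}}{\sqrt K\,N^{1/4}}
+\Big(1+\frac B{a_0}\Big)\nu .
\tag{8}
$$

Appendix B contains the proof. With $\epsilon=cR$, as in (5), the bound (8) has the sampling terms of (4), with a constant depending only on $c$, $B$, and $\delta$. Appendix C makes (7) explicit in the network parameters without using [8].

## IV. An Example

Proposition 2 multiplies $\nu$ by a constant, whereas (4) and (6) do not. The following example shows that one cannot both keep the coefficient one and make the hidden constant independent of $\gamma$ and the grid.

**Setup.** Take $R=K=L=D_0=1$, $a_0=1$, $\kappa=3$, and $I=J=\gamma$, with $I$ even. Let $U^0$ be the all-ones column, which upsamples a single pixel. Let $X^\natural$ equal $0$ on half of the cells and $3$ on the other half, so that $B=3$ is admissible. Observe all $N=I^2$ cells.

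**Solution Set.** All rows of $U^0z\Theta^0$ are equal. ReLU and channel normalization, with its usual positive variance offset, preserve this property. Thus every decoder output is spatially constant, and $\Theta^1=0$ gives the value $1/2$. The members of $\mathcal X^{\rm UNN}$ are therefore constant tensors, with values in a subset of $[0,3]$ that contains $[0,3/2]$. It follows that $\nu=3/2$ and $\mathsf N(\epsilon)\le1+3I/\epsilon$.

**Result.** At the constant tensor with value $x$, the objective in (3) equals

$$
\frac N2\Big[\log^2(1+x)+\big(\log(1+x)-\log4\big)^2\Big].
$$

Its unique minimizer is $x=1$, and the corresponding tensor belongs to $\mathcal X^{\rm UNN}$. Hence, for every even $I$,

$$
\mathrm{err}(X^\star)-\nu=\sqrt{5/2}-3/2>0.08 .
$$

For fixed $\epsilon$, both terms inside $\mathsf O(\cdot)$ in (4) tend to zero as $I\to\infty$. The hidden constant in (4) must therefore be unbounded along this family, whichever proof is used.

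## V. Conclusion and Future Direction

This letter derived the full-precision recoverability bound of [1] from the diameter of the solution set. The proof needs no covering argument and no probability, and it holds for every feasible tensor. A separate argument gives a square-root rate without the factor $\gamma$, and an example shows that the model error must then carry a multiplier. Determining the best such multiplier for the logarithmic loss is a natural next question.

## Supplementary Material

These appendices concern Sec. III-D only.

### Appendix A: Proof of Lemma 2

We use Maclaurin's inequality [12, Theorem 52]: for nonnegative $x_1,\dots,x_n$ and a uniformly random $N$-element subset $\Omega$,

$$
\mathbb E\prod_{p\in\Omega}x_p\le\Big(\frac1n\sum_px_p\Big)^N .
$$

By scaling, assume $\beta=1$. Put $f_p=\|A(p,:)\|_2^2\in[0,1]$, $u=\|A\|_{\rm all}$, and $v=u-t$. The event in question is $\|A\|_\Omega<v$, which is empty if $v\le0$. Otherwise, set $\lambda=t/v$. Then

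$$
e^{-\lambda f_p}\le\frac1{1+\lambda f_p}\le1-\frac{\lambda f_p}{1+\lambda}=1-\frac tu f_p .
$$

The mean of $f_p$ over the grid is $u^2$, so the mean of $e^{-\lambda f_p}$ is at most $1-tu\le e^{-tu}$. Markov's and Maclaurin's inequalities give

$$
\Pr(\|A\|_\Omega<v)\le e^{\lambda Nv^2}\,\mathbb E\prod_{p\in\Omega}e^{-\lambda f_p}
\le e^{Ntv-Ntu}=e^{-Nt^2}.\qquad\blacksquare
$$

### Appendix B: Proof of Proposition 2

We follow the net argument of [3], [9], with Lemma 2 as the concentration step. The logarithm is handled as in [4, Lemma 1].

On $[0,B]$ we have $1/(a_0+B)\le h'\le1/a_0$. For any $X\in\mathcal X^{\rm UNN}$, the optimality of $X^\star$ therefore gives

$$
\frac{\|X^\star-X^\natural\|_\Omega}{a_0+B}
\le\|h(X^\star)-h(X^\natural)\|_\Omega
\le\|h(X)-h(X^\natural)\|_\Omega
\le\frac{\sqrt K\,\|X-X^\natural\|_\infty}{a_0}.
$$

Taking the infimum over $X$ yields

$$
\|X^\star-X^\natural\|_\Omega\le\sqrt K\,(1+B/a_0)\,\nu .
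\tag{9}
$$

Fix a smallest $\epsilon$-net of $\mathcal X^{\rm UNN}$. We may assume that its points are nonnegative and have fibers of norm at most $B$. Indeed, such tensors form a closed convex set containing $\mathcal X^{\rm UNN}$, and projection onto this set does not increase distances. By nonnegativity, each fiber of $X'-X^\natural$ then has norm at most $\sqrt2B$, for every net point $X'$.

Set $t=\sqrt{\log(\mathsf N(\epsilon)/\delta)/N}$. By Lemma 2 and a union bound, with probability at least $1-\delta$ every net point satisfies

$$
\|X'-X^\natural\|_{\rm all}\le\|X'-X^\natural\|_\Omega+\sqrt2Bt .
$$

Choose a net point $X'$ with $\|X'-X^\star\|_{\rm F}\le\epsilon$. Both seminorms are at most $\|\cdot\|_{\rm F}/\sqrt N$, so two triangle inequalities give

$$
\|X^\star-X^\natural\|_{\rm all}\le\|X^\star-X^\natural\|_\Omega+\sqrt2Bt+\frac{2\epsilon}{\sqrt N}.
$$

Inserting (9) and dividing by $\sqrt K$ proves (7).

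For (8), put $x=(\log\mathsf N(\epsilon))/N$. If $x\le1$, apply $\sqrt{x+y}\le x^{1/4}+\sqrt y$ in (7), with $y=\log(1/\delta)/N$. If $x>1$, the middle term of (8) exceeds $\sqrt2B/\sqrt K$. This is an upper bound on $\mathrm{err}(X^\star)$, because every fiber of $X^\star-X^\natural$ has norm at most $\sqrt2B$. $\blacksquare$

### Appendix C: An Explicit Bound in the Network Parameters

Assume that each map $A\mapsto\mathrm{Cn}(\mathrm{ReLU}(U^iA))$ is $\rho_{i+1}$-Lipschitz in the Frobenius norm and sends $0$ to $0$. These are the conditions that [8] places on the nonlinearities. Put

$$
P=\prod_{i=1}^L\rho_i^2,\qquad T=a\sqrt P\,\min\{s,b\}^{L+1}.
$$

**Lemma 3.** *For $\epsilon=R\kappa(1+T/2)$, we have $\log\mathsf N(\epsilon)\le K\log(1+2\gamma)$.*

*Proof.* The spectral norm is at most the $(2,1)$-norm, so each $\Theta^i$ has spectral norm at most $\min\{s,b\}$. Iterating (1) gives $\|Z^L\Theta^L\|_{\rm F}\le T$. The sigmoid is $1/4$-Lipschitz, so any two admissible SLFs are within distance $T/2$.

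Fix one admissible SLF $S_0$, and let $V=\{v\in\mathbb R^K:v\ge0,\ \|v\|_2\le R\kappa\}$. A maximal $(R\kappa/\gamma)$-separated subset $V_0$ of $V$ is a net of that radius. The open balls of half that radius around its points are disjoint, so comparing volumes gives $|V_0|\le(1+2\gamma)^K$.

Given $X$ as in (2), choose $v\in V_0$ within $R\kappa/\gamma$ of $\sum_rc_r$. Then

$$
\|X-S_0\circ v\|_{\rm F}
\le\sum_r\|S_r-S_0\|_{\rm F}\|c_r\|_2+\|S_0\|_{\rm F}\Big\|\sum_rc_r-v\Big\|_2
\le\frac{R\kappa T}2+R\kappa=\epsilon .
$$

The tensors $S_0\circ v=\sum_{r=1}^RS_0\circ(v/R)$, with $v\in V_0$, lie in $\mathcal X^{\rm UNN}$ and form the required net. $\blacksquare$

Substituting Lemma 3 into (7) shows that, with probability at least $1-\delta$,

$$
\mathrm{err}(X^\star)\le
\frac{R\kappa(2+T)+B\sqrt{2K\log(1+2\gamma)+2\log(1/\delta)}}{\sqrt{NK}}
+\Big(1+\frac B{a_0}\Big)\nu .
$$

Like [1, Lemma 1], this estimate involves a product of layer norms and Lipschitz constants. It is informative only when that product is small relative to the sample size.
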